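# Low rank density matrix recovery from adaptive single-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density matrix of $k$ qubits, of size $m=2^k$ and rank at most $r$, is to be estimated by measuring one qubit at a time. Each measurement may depend on all earlier outcomes, including those obtained from the same copy of the state. We prove that
$$m\,\varepsilon^{-2}\exp\{Ck^{3/4}\log^{1/4}(2rk)\}$$
copies suffice for nuclear norm error $\varepsilon$. When $\log r=o(k)$, this is $m^{1+o(1)}/\varepsilon^2$, and the exponent of $m$ is optimal even among arbitrary joint measurements. Adaptivity is necessary at high accuracy: nonadaptive product bases require at least a constant multiple of $m^{13/12}/\varepsilon^2$ copies when $r=3$ and $\varepsilon\le m^{-1/24}/15$. The upper bound follows from a separation inequality for random nonnegatively definite matrices, which also gives bounds on certification and data hiding. No computational efficiency is claimed.

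*Keywords and phrases:* low rank matrix estimation, quantum state tomography, single-qubit measurements, adaptive design, Hellinger distance.

## 1. Introduction

Let $m=2^k$ and identify $\mathbb C^m$ with $(\mathbb C^2)^{\otimes k}$. Write $\mathcal S$ for the set of $m\times m$ density matrices and $\mathcal S_r$ for those of rank at most $r$, where $1\le r\le m$. For a matrix $S$ and a unit vector $x$, put $S(x):=\langle Sx,x\rangle$.

An *adaptive product basis* is defined recursively. Choose a qubit and an orthonormal basis $e_+,e_-$ of its space $\mathbb C^2$. Then, for each of the two signs, choose an adaptive product basis of the other qubits. The resulting bases of $\mathbb C^m$ form a compact set $\mathcal B_k$. A measurement in $M\in\mathcal B_k$ is performed one qubit at a time, and in the state $\rho$ it returns $x\in M$ with probability $\rho(x)$.

An *adaptive procedure* measures $n$ copies of $\rho$ in bases from $\mathcal B_k$. Each basis is chosen, possibly at random, using the preceding data. We ask how large $n$ must be to estimate every $\rho\in\mathcal S_r$ with nuclear norm error $\varepsilon$.

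Koltchinskii [11] observed that, for density matrices, error bounds in terms of the rank need no penalty, because the constraints already do the work. His main example records one Pauli observable per copy. In that model the sample size grows like $r^2m^2$, up to logarithms [5].

If the outcomes of all $k$ qubits are recorded, the same projection method needs $O(kr^23^k/\varepsilon^2)$ copies, as shown by Guţă, Kahn, Kueng and Tropp [10]. For unrestricted rank, the answer is $10^k/\varepsilon^2$ up to a factor $O(\sqrt k)$; see Acharya, Dharmavarapu, Liu and Yu [1]. For pure states, Grewal, Gupta, He, Sen and Singhal [8] obtained $2^k\,\mathrm{poly}(k)/\varepsilon^2$, up to logarithms, with nonadaptive Pauli bases. For $r\ge2$, the best bound of order $\varepsilon^{-2}$ that we know of is the smaller of $kr^23^k/\varepsilon^2$ and $10^k/\varepsilon^2$. By comparison, the sample complexity with arbitrary joint measurements is of order $rm/\varepsilon^2$ [14].

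We show that the exponent of $m$ achieved by joint measurements is also achieved by adaptive single-qubit measurements, for every subexponential rank and uniformly in the accuracy. With $r$ given, the sample size
$$n\le\frac{m}{\varepsilon^2}\exp\{Ck^{3/4}\log^{1/4}(2rk)\}$$
suffices (Corollary 1). This is at most $m^{1+\delta}(2rk)^{C'/\delta^3}\varepsilon^{-2}$ for every $\delta\in(0,1)$. For $r=1$ the bound of [8] is sharper, and we do not prove that the overhead can be made polynomial in $r$ and $k$.

At rank three, no nonadaptive choice of product bases attains our bound for all $\varepsilon$ (Proposition 1). Adaptivity therefore gives an exponential gain in ordinary low rank tomography at high accuracy. Such gains were known for specially structured families [7]. For unrestricted single-copy measurements, adaptivity does not improve the nuclear norm rate [3, 13].

The proof starts from the mechanism behind [11]. If $\rho,\sigma\ge0$ and $\mathrm{rank}(\sigma)\le r$, then $\rho-\sigma$ has at most $r$ negative eigenvalues, so
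$$\|\rho-\sigma\|_1\le|\mathrm{tr}(\rho-\sigma)|+2\sqrt r\,\|\rho-\sigma\|_2. \tag{1.1}$$
Both hypotheses survive conditioning on the outcomes of any set of qubits. We use this repeatedly to select a qubit whose measurement destroys only a small part of the difference between the two states.

Several tools come from earlier work.

- Measuring along an axis orthogonal to two Bloch vectors is a device of Gupta, He and O'Donnell [9], who used it to certify pure states. A related construction appears in [16].
- Our penalized filters are related to local filtering [15] and to the use of tilts to make a measure on the cube nearly a product [4].
- Section 2 combines tempered likelihood weights [17] with a minimax choice of experiment, in the manner of [6].

The main new ingredient is Theorem 3.

## 2. Low rank recovery and a separation constant

The operator, nuclear and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a random matrix $X$, put $\|X\|_{L_2}^2:=\mathbb E\|X\|_2^2$. For an orthogonal projection $P$, put $P^\perp:=I-P$. The letters $C,c$ denote positive numerical constants, and $0/0:=0$.

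Let $K=K(k,r)\ge1$ be the smallest constant such that
$$\mathbb E\frac{\|\rho-\sigma\|_1^2}{\mathrm{tr}(\rho+\sigma+\omega)}\le K\,h(\rho,\sigma,\omega),\qquad h(\rho,\sigma,\omega):=\max_{M\in\mathcal B_k}\mathbb E\sum_{x\in M}\frac{(\rho(x)-\sigma(x))^2}{(\rho+\sigma+\omega)(x)}, \tag{2.1}$$
for all *admissible triples*. In an admissible triple, $\rho,\sigma\ge0$ are independent random matrices taking finitely many values, $\mathrm{rank}(\sigma)\le r$ almost surely, and $\omega\ge0$ is nonrandom. The traces and the rank of $\rho$ are arbitrary. The basis in (2.1) depends on the laws of $\rho$ and $\sigma$, but not on their values.

This section bounds estimation errors in terms of $K$. The constant itself is bounded in Section 3.

After each measurement, we replace the outcome with probability $1/2$ by a uniformly random element of $M$. The recorded outcome then has law $p_\rho(x)=(\rho(x)+1/m)/2$. Put
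$$H_M^2(\rho,S):=\sum_{x\in M}\big(\sqrt{p_\rho(x)}-\sqrt{p_S(x)}\big)^2 .$$

**Lemma 1.** *For every finitely supported probability measure $\mu$ on $\mathcal S_r$, there is a probability measure $\Pi_\mu$ on $\mathcal B_k$ such that, for all $\rho\in\mathcal S$,*
$$\sum_S\mu(S)\|\rho-S\|_1^2\le16K\sum_S\mu(S)\int H_M^2(\rho,S)\,\Pi_\mu(dM).$$

*Proof.* We have
$$H_M^2(\rho,S)\ge\frac14\sum_{x\in M}\frac{(\rho(x)-S(x))^2}{\rho(x)+S(x)+2/m}.$$
Consider the continuous payoff $\sum_S\mu(S)[16KH_M^2(\rho,S)-\|\rho-S\|_1^2]$ on the compact set $\mathcal B_k\times\mathcal S$. Apply (2.1) with $\sigma\sim\mu$ and $\omega=2I/m$. It shows that, against any finitely supported law of $\rho$, some $M$ has nonnegative expected payoff. The minimax theorem now gives $\Pi_\mu$. □

Let $\mathcal F\subset\mathcal S_r$ be finite. Before the $i$th measurement, form the weights
$$\mu_i(S)\propto\prod_{l<i}\sqrt{p_S(x_l)},\qquad S\in\mathcal F.$$
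Draw a basis from $\Pi_{\mu_i}$ and record the outcome $x_i$. (The pairs $(\mu,\Pi)$ satisfying Lemma 1 form a compact set, so $\Pi_\mu$ can be selected measurably.) Define
$$\hat\rho:=\frac1n\sum_{i=1}^n\sum_{S\in\mathcal F}\mu_i(S)S. \tag{2.2}$$

**Lemma 2.** *Let $\rho\in\mathcal S$, $S\in\mathcal F$, $s\in(0,1]$ and $t>0$. With probability at least $1-2e^{-t}$,*
$$\|\hat\rho-\rho\|_1^2\le16K\Big[\frac{\chi_s}{s}+\frac{2\log|\mathcal F|+3t/s}{n}\Big],\qquad \chi_s:=\max_M\sum_{x\in M}p_\rho(x)\Big[\Big(\frac{p_\rho(x)}{p_S(x)}\Big)^s-1\Big].$$
*Moreover, $\chi_1\le m\|\rho-S\|_2^2/2$, and $\chi_s\le\|\rho-S\|_1$ for $s=1/\log(m+1)$.*

*Proof.* Put
$$Z_i=\frac1{|\mathcal F|}\sum_{S'\in\mathcal F}\prod_{l\le i}\sqrt{\frac{p_{S'}(x_l)}{p_\rho(x_l)}},\qquad a_i=\sum_{S'}\mu_i(S')\int H_M^2(\rho,S')\,\Pi_{\mu_i}(dM).$$
The conditional mean of $Z_i$ given the past is $Z_{i-1}(1-a_i/2)$. Hence $\mathbb EZ_n\exp\{\sum_ia_i/2\}\le1$. With probability at least $1-e^{-t}$, it follows that
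$$\sum_ia_i\le2t-2\log Z_n\le2t+2\log|\mathcal F|+\sum_i\log\frac{p_\rho(x_i)}{p_S(x_i)}.$$
Also, $\mathbb E\prod_i(p_\rho(x_i)/p_S(x_i))^s\le e^{n\chi_s}$. So the last sum is at most $(t+n\chi_s)/s$ with probability at least $1-e^{-t}$. Convexity and Lemma 1 give $\|\hat\rho-\rho\|_1^2\le16K\sum_ia_i/n$, which proves the first claim.

The bound on $\chi_1$ follows from $p_S\ge1/(2m)$. For $s=1/\log(m+1)$ we have $(p_\rho/p_S)^s\le e$, and therefore
$$\chi_s\le e\sum_x(p_\rho(x)-p_S(x))_+\le e\|\rho-S\|_1/4 .\qquad\square$$

We use a standard covering bound. A set of Hermitian matrices of rank at most $2r$ and Hilbert–Schmidt norm at most $R$ contains, for $0<\zeta\le R$, a $\zeta$-net in that norm of log-cardinality at most $Crm\log(2R/\zeta)$. This follows from [2, Lemma 3.1], applied to the real form of the matrices.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $t>0$. There is an adaptive procedure using*
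$$n\le CK\,\frac{rm\log(Km)+t}{\varepsilon^2}$$
*copies such that, for every $\rho\in\mathcal S_r$, its output satisfies $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $1-e^{-t}$.*

*Proof.* Put $L=\lceil\log_2(1/\varepsilon)\rceil$, $\varepsilon_l=2^{-l}$ and $t_l=t+L-l+2$. Start with any $\hat\rho_{-1}\in\mathcal S$. At stage $l=0,\dots,L$, let $\mathcal F_l$ be a net of
$$\{S\in\mathcal S_r:\|S-\hat\rho_{l-1}\|_1\le2\varepsilon_l\}$$
of Hilbert–Schmidt radius $\varepsilon_l/(4\sqrt{Km})$. Stop if this set is empty. Subtracting one of its elements and using the covering bound gives $\log|\mathcal F_l|\le Crm\log(Km)$.

Compute $\hat\rho_l$ by (2.2) from $\lceil C'K(rm\log(Km)+t_l)/\varepsilon_l^2\rceil$ new copies, with $C'$ sufficiently large. Suppose that $\|\hat\rho_{l-1}-\rho\|_1\le2\varepsilon_l$, which is automatic for $l=0$. Then Lemma 2 with $s=1$ gives $\|\hat\rho_l-\rho\|_1\le\varepsilon_l$ with conditional probability at least $1-2e^{-t_l}$. The failure probabilities sum to less than $e^{-t}$, and the sample sizes sum to the stated bound. □

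There is also an oracle inequality for states of arbitrary rank.

**Theorem 2.** *For every $n$ and $r$ there is an adaptive procedure using $n$ copies such that, for all $\rho\in\mathcal S$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat\rho-\rho\|_1^2\le CK\Big[k\inf_{S\in\mathcal S_r}\|S-\rho\|_1+\frac{rm\log(mn)+kt}{n}\Big].$$

*Proof.* Let $\mathcal F$ be a net of $\mathcal S_r$ of Hilbert–Schmidt radius $1/(mn)$. Apply Lemma 2 with $s=1/\log(m+1)$, and with $t+\log2$ in place of $t$. □

## 3. A separation inequality for random nonnegatively definite matrices

**Theorem 3.** *For all $k\ge1$ and $1\le r\le2^k$,*
$$K(k,r)\le\exp\{Ck^{3/4}\log^{1/4}(2rk)\}.$$

The Hilbert–Schmidt norm can lose a constant factor when a qubit is measured. We replace it by a maximum over filters close to the identity. At a maximizer, the row index of the filtered matrix has a subgaussian distribution. Low rank limits the mutual information between the row and column indices. Together, these facts produce a qubit at which the loss is small.

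Fix $\theta\in(0,1/100]$. For a complex $2\times2$ matrix $F$ with $\det F=1$, let
$$\phi(F):=\theta^{-1}\big(\tfrac12\|F\|_2^2-1\big).$$
If the singular values of $F$ are $e^{\pm s/2}$ with $s\ge0$, then $\phi(F)=(\cosh s-1)/\theta\ge s^2/(2\theta)$.

A *filter* on $j$ qubits is a product $G=G_1\otimes\dots\otimes G_j$ with $G_i=e^{-\phi(F_i)/2}F_i$ and $\det F_i=1$. Each factor satisfies $\|G_i\|^2\le e^{s-s^2/(2\theta)}\le e^{\theta/2}$. For a random matrix $X$ on $j$ qubits, define the norm
$$N(X):=\max_{G,G'}\|GXG'^*\|_{L_2},$$
where the maximum is over nonrandom filters. Then
$$\|X\|_{L_2}\le N(X)\le e^{\theta j/2}\|X\|_{L_2}. \tag{3.1}$$
The maximum is attained because $G_i\to0$ as $\|F_i\|\to\infty$. By polar decomposition, we may and do take all factors of a maximizing pair to be positive definite.

If $x$ is a product unit vector on some of the qubits, we write $X_x:=(x^*\otimes I)X(x\otimes I)$ for the compression to the other qubits.

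**Lemma 3.** *Let $Y$ be a random matrix on $j$ qubits with $\|Y\|_{L_2}=1$. Suppose that $\|P^\perp YP'^\perp\|_{L_2}^2\le\eta$ for nonrandom projections $P,P'$ of rank at most $d$, where $d\ge1$. For any orthonormal basis $(e_y)$, the mutual information of the law $\pi(y,y')=\mathbb E|e_y^*Ye_{y'}|^2$ satisfies*
$$I(y;y')\le\log(54d)+6\eta\log(9\cdot4^j).$$

*Proof.* Write $Y=PY+P^\perp YP'+P^\perp YP'^\perp$. Let $\pi_1,\pi_2,\pi_3$ be the mean squared entries of the three terms. Then $\pi\le3(\pi_1+\pi_2+\pi_3)$ and $\sum\pi_3\le\eta$. By the Cauchy–Schwarz inequality,
$$\pi_1(y,y')\le\|Pe_y\|^2\,\mathbb E\|Ye_{y'}\|^2,\qquad \pi_2(y,y')\le\mathbb E\|Y^*P^\perp e_y\|^2\,\|P'e_{y'}\|^2 .$$
Thus $\pi_l(y,y')\le d\,q_l(y)q_l'(y')$ for $l=1,2$, where $q_l,q_l'$ are probability vectors.

Let $q$ be the average of $q_1$, $q_2$ and the uniform law, and define $q'$ in the same way. Where $\pi\ge6\pi_3$, we have $\pi\le6(\pi_1+\pi_2)\le54d\,q\otimes q'$. The remaining set has $\pi$-mass at most $6\eta$, and $\pi\le9\cdot4^j\,q\otimes q'$ everywhere. It remains to use $I(y;y')\le\sum\pi\log(\pi/(q\otimes q'))$. □

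**Lemma 4.** *Let $X$ be a random matrix on $j\ge1$ qubits with $N(X)>0$. Let $G,G'$ be maximizing filters and put $Y=GXG'/N(X)$. Suppose that $Y$ satisfies the hypothesis of Lemma 3 and that, for some $\kappa\in[\theta,1/50]$,*
$$\log(54d)+6\eta\log(9\cdot4^j)\le10\,\theta\kappa^2j. \tag{3.2}$$
*Then some qubit has an orthonormal basis $e_+,e_-$ whose compressions satisfy*
$$N(X_+)+N(X_-)\ge(1-7\kappa)N(X).$$

*Proof.* For each qubit $i$, choose a traceless Hermitian unitary $Z_i$ on that qubit with
$$\mathbb E\,\mathrm{tr}(Z_iYY^*)=\mathbb E\,\mathrm{tr}(Z_iY^*Y)=0 .$$
This is possible because these are two real linear conditions on a unit vector of $\mathbb R^3$. Use the joint eigenbasis, indexed by $y\in\{\pm1\}^j$, and define $\pi$ as in Lemma 3. Then $\mathbb E_\pi y_i=\mathbb E_\pi y_i'=0$.

Replacing $G_i$ by the identity gives a filtered matrix of norm at least $N(X)/\|G_i\|$. Maximality forces $\|G_i\|\ge1$. Hence the eigenvalues $e^{\pm s_i/2}$ of $F_i$ satisfy
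$$0\le s_i\le2\theta, \tag{3.3}$$
and the same holds for the factors of $G'$.

Next replace every $F_i$ by $e^{g_iZ_i/2}F_i$, where $g\in\mathbb R^j$. Maximality gives
$$\log\mathbb E_\pi e^{g\cdot y}\le\frac1\theta\sum_i\Big[\cosh s_i\,(\cosh g_i-1)+\tfrac12\mathrm{tr}(Z_iF_i^2)\sinh g_i\Big].$$
Equality holds at $g=0$, so the two sides have the same gradient there. This gives $\mathrm{tr}(Z_iF_i^2)=0$. Using (3.3), we obtain
$$\log\mathbb E_\pi e^{g\cdot y}\le|g|^2/\theta\qquad\text{whenever }\max_i|g_i|\le1. \tag{3.4}$$

Let $u=3\theta\kappa$, and let $\pi_0$ be the product of the two marginals of $\pi$. The variational formula for relative entropy, Lemma 3, (3.2) and (3.4) yield
$$-u\,\mathbb E_\pi(y\cdot y')\le I(y;y')+\log\mathbb E_{\pi_0}e^{-uy\cdot y'}\le10\theta\kappa^2j+u^2j/\theta\le7\kappa uj .$$
Therefore $c_i:=\mathbb E_\pi y_iy_i'\ge-7\kappa$ for some $i$. Compress at this qubit, in the eigenbasis of $Z_i$. Since both signs have mean zero,
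$$\|Y_\pm\|_{L_2}^2=\pi(y_i=y_i'=\pm1)=(1+c_i)/4 .$$
So $\|Y_+\|_{L_2}+\|Y_-\|_{L_2}\ge\sqrt{1-7\kappa}\ge1-4\kappa$.

Finally, remove the filters from qubit $i$. By (3.3), the matrix $W=F_i^{-1}YF_i'^{-1}$ satisfies $\|W-Y\|_{L_2}\le e^{2\theta}-1$. Hence
$$\|W_+\|_{L_2}+\|W_-\|_{L_2}\ge1-4\kappa-\sqrt2(e^{2\theta}-1)\ge1-7\kappa .$$
Up to a scalar factor at most $1$, the matrix $N(X)W_\pm$ is $X_\pm$ multiplied on both sides by filters on the other $j-1$ qubits. Thus $N(X)\|W_\pm\|_{L_2}\le N(X_\pm)$. □

*Proof of Theorem 3.* Keep $\theta$ fixed and set
$$b=\lceil\theta^{-1}\log(r/\theta)\rceil,\qquad \Lambda_j=\exp\big\{100\big(\theta j+\sqrt{bj/\theta}\,\big)\big\}.$$
For an admissible triple on $j$ qubits, write
$$\Delta=\rho-\sigma,\quad T=\mathrm{tr}(\rho+\sigma+\omega),\quad X=\Delta/\sqrt T,\quad \Phi=N(X),\quad h=h(\rho,\sigma,\omega).$$
We prove by induction on $j$ that
$$\Phi^2\le\Lambda_jh. \tag{3.5}$$

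Two observations will be used throughout. First, let $x$ run over a product basis of $l\ge1$ of the qubits. Each compressed triple $(\rho_x,\sigma_x,\omega_x)$ is admissible. Denote its quantities by $T_x,\Phi_x,h_x$. The remaining measurement can be chosen separately for each $x$, so $\sum_xh_x\le h$. The induction hypothesis then gives
$$\sum_x\Phi_x^2\le\Lambda_{j-l}\,h. \tag{3.6}$$
Second, let $O$ be a tensor product of Hermitian $2\times2$ matrices. The Cauchy–Schwarz inequality in a product eigenbasis of $O$ gives
$$\mathbb E\big[(\mathrm{tr}\,O\Delta)^2/T\big]\le\|O\|^2h. \tag{3.7}$$

Expand $\Delta$ in the $4^j$ products of Pauli matrices. By (3.7), $\|X\|_{L_2}^2\le2^jh$, and so $\Phi^2\le e^jh$ by (3.1). This proves (3.5) for $j\le10^4b/\theta$.

Now let $j>10^4b/\theta$ and suppose, for a contradiction, that $\Phi^2>\Lambda_jh$. Let $G,G'$ be maximizing filters for $X$, and put
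$$\kappa=\theta+\sqrt{b/(\theta j)}\in[\theta,1/50].$$

*Step 1. Positivity provides the projections required in Lemma 3.* Let $x$ run over a product eigenbasis of $G_1\otimes\dots\otimes G_b$. Let $\mathcal D$ be the map that keeps only the corresponding diagonal blocks of a matrix. Put $H=G_{b+1}\otimes\dots\otimes G_j$ and
$$R(\rho,\sigma)=\|\mathcal D(G\Delta G)\|_1\le e^{\theta b/2}\sum_x\|H\Delta_xH\|_1 .$$
Use the Cauchy–Schwarz inequality with $\sum_xT_x=T$. In each block, apply (1.1), and then (3.7) with $O=H^2$. Together with (3.6), this gives
$$\mathbb E\frac{R(\rho,\sigma)^2}{T}\le e^{\theta b}\sum_x\big(8r\Phi_x^2+2e^{\theta(j-b)}h_x\big)\le E:=10re^{\theta b}\Lambda_{j-b}h. \tag{3.8}$$

Let $\sigma^0$ be a copy of $\sigma$ independent of $(\rho,\sigma)$, and let $P$ be the projection onto the range of $\mathcal D(G\sigma^0G)$. It is block diagonal and has rank at most $r2^b$. The variable $f=\mathrm{tr}(P^\perp G\rho G)$ satisfies
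$$0\le f\le R(\rho,\sigma^0),\qquad f\le e^{\theta j/2}\,\mathrm{tr}\,\rho .$$
Put $T^0=\mathrm{tr}(\rho+\sigma^0+\omega)$ and distinguish two cases.

- If $T^0\le4\,\mathrm{tr}(\rho+\omega)$, then $f^2/T\le4R(\rho,\sigma^0)^2/T^0$.
- Otherwise $\mathrm{tr}(\sigma^0-\rho)\ge T^0/2$, and $f^2/T\le e^{\theta j}\mathrm{tr}\,\rho\le e^{\theta j}(\mathrm{tr}(\rho-\sigma^0))^2/T^0$.

By (3.7) and (3.8), $\mathbb Ef^2/T\le4E+e^{\theta j}h\le5E$. Fix a value of $\sigma^0$ for which this bound holds conditionally. Then $P$ is nonrandom. Since $\mathrm{tr}(P^\perp G\sigma G)\le f+R(\rho,\sigma)$,
$$\mathbb E\frac{[\mathrm{tr}(P^\perp G(\rho+\sigma)G)]^2}{T}\le(2\sqrt5+1)^2E\le30E .$$

The same construction for $G'$ gives a projection $P'$. For every $S\ge0$,
$$\|P^\perp GSG'P'^\perp\|_2\le\tfrac12\big[\mathrm{tr}(P^\perp GSG)+\mathrm{tr}(P'^\perp G'SG')\big].$$
Apply this to $S=\rho$ and to $S=\sigma$. For $Y=GXG'/\Phi$, we obtain
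$$\|P^\perp YP'^\perp\|_{L_2}^2\le30E/\Phi^2\le300re^{-99\theta b}\le\theta^3,$$
where the last step uses $e^{-\theta b}\le\theta/r$.

*Step 2. One qubit is measured.* Take $d=r2^b$ and $\eta=\theta^3$. The left side of (3.2) is at most $b+10\theta^3j\le10\theta\kappa^2j$. By Lemma 4, some qubit has a basis with
$$(1-7\kappa)\Phi\le N(X_+)+N(X_-). \tag{3.9}$$

*Step 3. The two branches are renormalized.* The matrix $X_\pm$ equals $\Delta_\pm/\sqrt T$, whereas $\Phi_\pm=N(\Delta_\pm/\sqrt{T_\pm})$. To compare them, let $\xi=(\sqrt{T_+},\sqrt{T_-})$, so that $|\xi|=\sqrt T$.

For each sign $x$, we have $\xi_x=\sqrt{\alpha^2+\beta^2}$, where $\alpha=\sqrt{\mathrm{tr}(\rho_x+\omega_x/2)}$ and $\beta=\sqrt{\mathrm{tr}(\sigma_x+\omega_x/2)}$ are independent. Hence
$$\mathrm{Var}\,\xi_x\le\mathrm{Var}\,\alpha+\mathrm{Var}\,\beta\le\mathbb E(\alpha-\beta)^2\le\mathbb E\frac{(\mathrm{tr}\,\Delta_x)^2}{T_x}\le h_x .$$
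Let $v=\mathbb E\xi/|\mathbb E\xi|$ and $\zeta=\xi-|\xi|v$. Then $|\zeta|\le2|\xi-\mathbb E\xi|$, so $\mathbb E|\zeta|^2\le4h$. Now write
$$X_x=v_x\frac{\Delta_x}{\sqrt{T_x}}+\zeta_x\frac{\Delta_x}{\sqrt{TT_x}} .$$
The second term has Hilbert–Schmidt norm at most $|\zeta_x|$, because $\|\Delta_x\|_2\le T_x\le T$. By (3.1), (3.6) and $|v|=1$,
$$N(X_+)+N(X_-)\le\big(\sqrt{\Lambda_{j-1}}+3e^{\theta j/2}\big)\sqrt h\le(1+\kappa)\sqrt{\Lambda_{j-1}h}.$$
Here we used $\sqrt{\Lambda_{j-1}}\ge e^{3\theta j/2}$ and $e^{\theta j}\ge3/\theta$.

Combining this with (3.9) gives $\Phi^2\le e^{20\kappa}\Lambda_{j-1}h$. But $\log(\Lambda_j/\Lambda_{j-1})\ge50\kappa$, so this contradicts $\Phi^2>\Lambda_jh$. Thus (3.5) holds.

Finally, take $j=k$. By (1.1), (3.7), (3.1) and (3.5),
$$\mathbb E\big[\|\Delta\|_1^2/T\big]\le2h+8r\Phi^2\le10r\Lambda_kh .$$
Let $\ell=\log(2rk)\le2k$ and choose $\theta=(\ell/k)^{1/4}/200$. Then $b\le C\ell/\theta$, and $\log(10r\Lambda_k)\le Ck^{3/4}\ell^{1/4}$. □

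## 4. Applications of the separation inequality

Write $\Gamma:=\exp\{Ck^{3/4}\log^{1/4}(2rk)\}$, with $C$ sufficiently large. Since $r\le2^k$, any fixed powers of $r$ and $k$ can be absorbed into $\Gamma$. Theorems 1 and 3 give the result announced in the introduction.

**Corollary 1.** *Given $r$, $\varepsilon\in(0,1)$ and $t>0$, there is an adaptive procedure using at most $\Gamma\,(m+t)/\varepsilon^2$ copies that estimates every $\rho\in\mathcal S_r$ within nuclear norm $\varepsilon$, with probability at least $1-e^{-t}$. If $\log r=o(k)$ and $t$ is fixed, the sample size is $m^{1+o(1)}/\varepsilon^2$, uniformly in $\varepsilon$.*

Two orthogonal pure states can be distinguished perfectly by adaptive local measurements [16]. For general states, the available comparisons with the nuclear norm lose a factor exponential in $k$ [12]. The next result shows that an exponential loss requires both states to have exponential rank.

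**Corollary 2.** *For all $\rho\in\mathcal S$ and $\sigma\in\mathcal S_r$, some $M\in\mathcal B_k$ satisfies*
$$\sum_{x\in M}|\rho(x)-\sigma(x)|\ge\Gamma^{-1}\|\rho-\sigma\|_1 .$$

*Proof.* Apply (2.1) with $\omega=0$ to the positive and negative parts of $\rho-\sigma$. The negative part has rank at most $r$. Then use $(a-a')^2/(a+a')\le|a-a'|$ for $a,a'\ge0$. □

Pure states can be certified with polynomially many single-qubit measurements [9]. At fixed accuracy, every state of subexponential rank can be certified with subexponentially many.

**Corollary 3.** *Let $\sigma\in\mathcal S_r$ be known, and let $\varepsilon\in(0,1)$ and $t\ge1$. There is a test using at most $\Gamma t/\varepsilon^4$ copies, measured in adaptive product bases, that distinguishes $\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\varepsilon$ with error probabilities at most $e^{-t}$. The rank of $\rho$ is unrestricted.*

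*Proof.* Let $P$ project onto the range of $\sigma$, and put $a=\|P(\rho-\sigma)P\|_1$. Then $\mathrm{tr}(P^\perp\rho)\le a$, and positivity gives $\|\rho-\sigma\|_1\le2a+2\sqrt a$. Under the alternative, therefore, $a\ge\varepsilon^2/16$.

Let $(E_l)$ be an orthonormal basis of the Hermitian matrices supported on the range of $P$, and put $\varepsilon'=\varepsilon^2/(16r^{3/2})$. The alternative is covered by at most $2r^2$ compact convex sets
$$\{\rho\in\mathcal S:\pm\mathrm{tr}(E_l(\rho-\sigma))\ge\varepsilon'\}.$$
Every point of these sets is at nuclear distance at least $\varepsilon'$ from $\sigma$.

Draw the bases independently from the measure $\Pi_{\delta_\sigma}$ of Lemma 1. In each nonempty set, let $\rho_*$ maximize the Hellinger affinity of the observation law with that of $\sigma$. By Lemma 1, the maximum $A$ is at most $1-\varepsilon'^2/(32K)$. Put $g=\sqrt{p_{\rho_*}/p_\sigma}$. Then $\mathbb E_\sigma g=A$, and first order optimality gives $\mathbb E_\rho g^{-1}\le A$ throughout the set.

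Reject if $\prod_ig(x_i)>1$ for one of the sets. By Markov's inequality, both error probabilities are at most $2r^2\exp\{-n\varepsilon'^2/(32K)\}$. □

We finish by showing that Corollary 1 fails without adaptivity. Call a procedure *nonadaptive* if each copy is measured in a tensor product of single-qubit bases, all chosen in advance, possibly at random.

**Proposition 1.** *Let $k\ge2$ and $0<\varepsilon\le1/15$. If a nonadaptive procedure estimates every $\rho\in\mathcal S_3$ within nuclear norm $\varepsilon$ with probability at least $2/3$, then*
$$n\ge c\,\frac m{\varepsilon^2}\min\{\varepsilon^{-2},m^{1/12}\}.$$

*Proof.* Obtain a basis $(e_y)_{y\in\{0,1\}^k}$ from the standard one by applying independent Haar unitaries to the qubits. Let $\mathcal Y$ be the set of strings with weight $|y|\ge k/2$, and put $D=|\mathcal Y|\ge m/2$. Independently, take uniform signs $s=(s_y)_{y\in\mathcal Y}$ and a Haar random projection $P$ of rank two. With $\alpha=10\varepsilon$, define
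$$\psi_s=\sqrt{1-\alpha^2}\,e_0+\frac\alpha{\sqrt D}\sum_{y\in\mathcal Y}s_ye_y,\qquad \rho_s=\tfrac12\psi_s\psi_s^*+\tfrac14P\in\mathcal S_3 .$$
Reveal $P$ and the basis $(e_y)$ to the statistician.

Let $s^y$ be $s$ with its $y$th sign reversed, and put $w=\psi_s-\alpha D^{-1/2}s_ye_y$. For a product unit vector $x$,
$$\frac{(\rho_s(x)-\rho_{s^y}(x))^2}{\rho_s(x)}\le\frac{16\alpha^2}{D}\,\frac{|x^*e_y|^2|x^*w|^2}{P(x)} .$$
We average this bound using three facts.

- Since $P(x)$ has the Beta$(2,m-2)$ law, $\mathbb E[1/P(x)]=m-1$.
- The mean of $|x^*w|^2$ over the signs is at most $|x^*e_0|^2+\alpha^2/D$.
- The one-qubit moments give $\mathbb E|x^*e_y|^2|x^*e_0|^2=3^{-k}2^{-|y|}$.

Summing over $x$, the mean $\chi^2$ divergence for any fixed product basis is at most
$$\frac{16\alpha^2m}{D}\Big(m3^{-k}2^{-k/2}+\frac{\alpha^2}D\Big)\le\tau:=\frac{32\alpha^2}{m}\big(m^{-1/12}+2\alpha^2\big).$$
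Here we used $(8/9)^{k/2}\le m^{-1/12}$. By additivity of relative entropy and Pinsker's inequality, every estimator of $s$ has an expected fraction of wrong signs at least $\frac12(1-\sqrt{n\tau/2})$.

On the other hand, estimate $s_y$ by the sign of $\mathrm{Re}\,e_y^*(2\hat\rho-P/2)e_0$. If $\|\hat\rho-\rho_s\|_1\le\varepsilon$, the fraction of wrong signs is at most $4\varepsilon^2/(\alpha^2(1-\alpha^2))<0.08$. Its expectation is therefore less than $0.39$. Hence $n\tau\ge c$, which is the claim. □

For $r=3$ and $\varepsilon\le m^{-1/24}/15$, Corollary 1 and Proposition 1 show that adaptivity reduces the sample size by a factor of at least $m^{1/12-o(1)}$.
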